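\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\EQ}{\textsc{Equi}}
\newcommand{\SK}{\textsc{Skew}}
\newcommand{\EE}{\EQ\ensuremath{\circ}\EQ}
\newcommand{\ES}{\EQ\ensuremath{\circ}\SK}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\schO}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\title{Non-Clairvoyant Scheduling of Batch Sets:\\
Fairness Has the Best Leading Constant,\\ Randomness Wins the Next Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parallel machine is often shared by users who each submit several jobs and
wait for the last of them. We study this situation when all jobs are present at
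time~$0$ and go through phases with arbitrary non-decreasing sublinear speed-up
functions. The scheduler observes only job completions, and it must minimize the
sum of the completion times of the sets of jobs (the \emph{setflowtime}). For
sets of at most $n$ jobs, Robert and Schabanel proved that \EE, which shares the
processors equally between sets and then equally within each set, is
$(2+\sqrt3+o(1))\frac{\ln n}{\ln\ln n}$-competitive. Their lower bounds have
constants $\frac12$ for deterministic algorithms and $\frac14$ for randomized
ones.

We close these gaps: \EE\ is $(1+o(1))\frac{\ln n}{\ln\ln n}$-competitive, and no
algorithm, even randomized, has a smaller leading constant. We also determine
the next term. The optimal deterministic ratio is
$\frac{\ln n}{\ln\ln n-\ln\ln\ln n+O(1)}$, and \EE\ has a ratio of this form.
The optimal randomized ratio against an oblivious adversary is
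$\frac{\ln n}{\ln\ln n+O(1)}$, and a ratio of this form is obtained by giving
random weights to the jobs. For large enough $n$, this new strategy thus beats
every deterministic one. These results hold for the makespan as well. Finally,
if the scheduler has $s$ times as many processors as the optimum, with
$1\leq s\leq n^{o(1)}$, the optimal ratio is
$(1+o(1))\frac{\ln n}{\ln(s\ln n)}$ and \EE\ achieves it.
\end{abstract}

\section{Introduction}

The scheduler of a parallel machine seldom knows how long a job will run, or how
many processors it can put to good use. Motwani, Phillips and Torng~\cite{MPT}
initiated the competitive analysis of \emph{non-clairvoyant} schedulers, which
discover the size of a job only when it ends. Edmonds, Chinn, Brecht and
Deng~\cite{ECBD} hid the parallelism as well: in their model a job is a sequence
of phases, each with its own unknown speed-up function. They proved that \EQ,
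the equal sharing of the processors, is $(2+\sqrt3)$-competitive for the sum of
the completion times of jobs released together. With release dates, constant
ratios for the flowtime are obtained by giving extra resources to the
scheduler~\cite{Edmonds,EP}.

Robert and Schabanel~\cite{RSbroadcast} grouped the jobs into sets and charged
each set the completion time of its last job. The resulting objective, the
\emph{setflowtime}, has both the flowtime and the makespan as special cases. The
work closest to ours is their study~\cite{RS} of sets of at most $n$ jobs
released at time~$0$. Its main theorem states that the two-level strategy \EE\
is $(2+\sqrt3+o(1))\frac{\ln n}{\ln\ln n}$-competitive. They also obtained the
constant $1+o(1)$ for a single set, and the lower bounds
$\frac{\ln n}{2\ln\ln n}$ for deterministic algorithms and
$\frac{\ln n}{4\ln\ln n}$ for randomized ones. This settles the order of growth
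and leaves gaps of about $7.46$ and $14.93$.

We know of no later improvement of these bounds. Subsequent work on sets of jobs
treats other models. Release dates and precedence constraints are considered
in~\cite{RSprec}, with resource augmentation. Sun, Hsu and Cao~\cite{SHC} let the
scheduler use feedback on the execution history of the jobs. In polytope
scheduling, where the feasible processing rates are known, Lindermayr, Liu and
Megow~\cite{LLM} obtain an $O(\log n)$-competitive algorithm for groups of at
most $n$ jobs. For individual jobs, J\"ager, Lindermayr and Zondervan~\cite{JLZ}
recently proved the ratio $2$ on a class of polytopes that includes known concave
speed-up functions.

In this paper we keep the model of~\cite{RS} and determine the optimal
deterministic and randomized ratios up to an additive
$O(\ln n/(\ln\ln n)^2)$. We first show that the factor $2+\sqrt3$ can be removed
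entirely from the guarantee of \EE, and that the resulting constant $1$ is
optimal even with randomization (Theorem~\ref{thm:main}). These bounds are
explicit and allow any amount of resource augmentation. We then show that equal
sharing can nevertheless be beaten. Without extra resources, the ratio of every
deterministic algorithm contains a second term
$\frac{\ln n\,\ln\ln\ln n}{(\ln\ln n)^2}$. This term disappears, against an
oblivious adversary, if the processors of a set are divided in proportion to
random weights drawn once at time~$0$ (Theorem~\ref{thm:rand}). The separation is
asymptotic, and we claim nothing about it for small~$n$.

The proof in~\cite{RS} replaces each set by one artificial job and applies the
theorem of~\cite{ECBD}, which is the source of the factor $2+\sqrt3$. We compare
the online and optimal schedules directly instead, and all our proofs are
self-contained.

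\smallskip
Section~\ref{sec:model} gives the definitions and the two theorems.
Section~\ref{sec:shadow} removes the speed-up functions from the analysis.
Section~\ref{sec:single} treats a single set and contains both lower bounds.
Section~\ref{sec:EE} analyses \EE, and Section~\ref{sec:skew} the randomized
strategy.

\section{The model and the results}
\label{sec:model}

\paragraph{The problem.}
An instance consists of sets $S_1,\dots,S_m$, each of at most $n$ jobs, all
released at time~$0$. A \emph{schedule} on $p$ processors gives each job an amount
$\rho(t)\geq0$ of processors at time $t$, these amounts summing to at most $p$.
The functions $\rho$ are right-continuous and piecewise constant, with finitely
many pieces on bounded intervals. A job is a finite sequence of \emph{phases}.
Each phase has a positive amount of work and a speed-up function $\Gamma$, and
its work is performed at rate $\Gamma(\rho(t))$. A job is \emph{alive} until its
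last phase ends, and a set is alive as long as one of its jobs is. If $c_i$ is
the completion time of $S_i$, the \emph{setflowtime} is $\sum_ic_i$. For $m=1$
this is the makespan.

\paragraph{Speed-up functions.}
As in~\cite{ECBD,RS}, each $\Gamma$ is non-negative and non-decreasing, and it is
\emph{sublinear}: $\Gamma(\rho)/\rho$ is non-increasing. A phase is \emph{fully
parallel} if $\Gamma(\rho)=\rho$, and \emph{sequential} if $\Gamma(\rho)=1$ for
all $\rho\geq0$. By a change of unit, we assume that the optimum has $p=1$
processor. We write $\OPT$ for the infimum of the setflowtime over the schedules
on one processor.

\paragraph{Non-clairvoyant scheduling.}
A non-clairvoyant algorithm knows $n$ and which jobs form each set. Afterwards,
it is only told of each job completion when it occurs. For $s\geq1$, it is
\emph{$s$-speed $c$-competitive} if its setflowtime on $s$ processors is at most
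$c\cdot\OPT$ on every instance. We omit ``$s$-speed'' when $s=1$. For a
randomized algorithm we take the expected setflowtime, the instance being
independent of the random choices (oblivious adversary). Let $c_D(n,s)$ and
$c_R(n,s)$ be the infima of the achievable $c$ over deterministic and over
randomized algorithms.

\medskip
The algorithms \EE\ and \ES\ are defined in Sections~\ref{sec:EE}
and~\ref{sec:skew}. The three parts of the first theorem are
Propositions~\ref{prop:EE}, \ref{prop:det} and~\ref{prop:randlb}. The guarantee in
the second is Proposition~\ref{prop:ES}.

\begin{theorem}[Main result]\label{thm:main}
Let $n\geq2$ and $s\geq1$.
\begin{enumerate}
\item[(a)] \EE\ is $s$-speed $(\ell+1)$-competitive for the setflowtime, for every
real $\ell>0$ such that $(s\ell/e)^\ell\geq en$.
\item[(b)] $c_D(n,s)\geq\ell$ for every integer $\ell\geq1$ such that
$(88s\ell)^\ell\leq n$.
\item[(c)] $c_R(n,s)\geq\frac{\ln n}{\ln(1+s\ln n)}-6$.
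\end{enumerate}
Both lower bounds hold already for a single set. In particular, if $n\to\infty$
and $s=n^{o(1)}$, then $c_D(n,s)$, $c_R(n,s)$ and the ratio of \EE\ are all equal
to $(1+o(1))\frac{\ln n}{\ln(s\ln n)}$.
\end{theorem}

\begin{theorem}[Second-order term]\label{thm:rand}
Let $s=1$ and $n\to\infty$. The randomized algorithm \ES\ is
$\bigl(\frac{\ln n}{\ln\ln n}+O(\frac{\ln n}{(\ln\ln n)^2})\bigr)$-competitive for
the setflowtime against an oblivious adversary. Furthermore,
\begin{align*}
c_D(n,1)&=\frac{\ln n}{\ln\ln n}+\frac{\ln n\,\ln\ln\ln n}{(\ln\ln n)^2}
          +O\Bigl(\frac{\ln n}{(\ln\ln n)^2}\Bigr),\\
c_R(n,1)&=\frac{\ln n}{\ln\ln n}+O\Bigl(\frac{\ln n}{(\ln\ln n)^2}\Bigr).
\end{align*}
The ratio of \EE\ satisfies the first estimate. Both estimates also hold for the
makespan of one set.
\end{theorem}

Throughout the paper, $L=\ln n$. The asymptotic statements follow from the four
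propositions by a short computation. For a constant $\kappa>0$ and
$L'\in\{L,L+1\}$, the solution of $(\kappa s\ell)^\ell=e^{L'}$ is $\ell=L'/y$, where
$ye^y=\kappa sL'$. Thus $y=\ln(sL)-\ln\ln(sL)+O(1)$. By (a) and (b), both
$c_D(n,s)$ and the ratio of \EE\ are equal to
\[
\frac{L}{\ln(sL)-\ln\ln(sL)+O(1)}+O(1),
\]
uniformly in $s\geq1$ as $n\to\infty$. When $s=n^{o(1)}$ this is
$(1+o(1))L/\ln(sL)$, which matches (c). For $s=1$, expanding the fraction gives
the estimate of $c_D(n,1)$. The estimate of $c_R(n,1)$ follows from (c) and the
guarantee of \ES.

\section{Shadows replace the speed-up functions}
\label{sec:shadow}

For the upper bounds, we fix an arbitrary schedule $\schO$ on one processor that
completes all the jobs. Let $\tau_i$ be the completion time of $S_i$ in $\schO$.
It suffices to compare the algorithm with $\sum_i\tau_i$.

Edmonds~\cite{Edmonds}, and then Robert and Schabanel~\cite{RS}, compare the
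allocations that two schedules give to the same piece of work, and so reduce the
problem to sequential and fully parallel phases. Their reduced instance depends
on the run of the algorithm, and hence on its random choices. We use the same
comparison but leave the instance unchanged.

Consider a job $J$. Let $h(\theta)$ be its allocation at time $\theta$ in $\schO$,
with $h=0$ after its completion. Let $\rho(t)$ be its online allocation, which we
assume positive while $J$ is alive. The \emph{shadow of $J$ started at $t_0$} is
the continuous piecewise linear function $\theta(t)$ defined, while $J$ is alive
in the online schedule, by
\[
\theta(t_0)=0,\qquad
\theta'(t)=
\begin{cases}
1&\text{if }\rho(t)\geq h(\theta(t)),\\
\rho(t)/h(\theta(t))&\text{otherwise,}
\end{cases}
\]
where $\theta'$ is the right derivative. Borrowing two words from adaptive
scheduling (see, e.g.,~\cite{SHHF}), we call $J$ \emph{satisfied} in the first case
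and \emph{deprived} in the second. Shadows start at time $0$ unless we say
otherwise.

\begin{lemma}[Shadows]\label{lem:shadow}
Assume that $\schO$ completes $J$ by time $\tau$, and that $J$ is alive at time
$t\geq t_0$ in the online schedule.
\begin{enumerate}
\item[(i)] $\theta(t)<\tau$. In particular, $J$ is satisfied for less than $\tau$
units of time in $[t_0,t]$.
\item[(ii)] For every continuous function $f\geq0$,
\[
\int_{t_0}^t\one[J\text{ deprived at }u]\,\rho(u)f(\theta(u))\,du
\leq\int_0^\tau h(\theta)f(\theta)\,d\theta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Every speed-up function satisfies
$\Gamma(\rho(u))\geq\theta'(u)\,\Gamma(h(\theta(u)))$. This holds by monotonicity when $J$ is
satisfied, and by sublinearity when it is deprived. Suppose that
$\theta(t)\geq\tau$. Let $b_k$ be the time at which $\schO$ ends the $k$-th phase of
$J$, with $b_0=0$, and let $t_k\leq t$ be such that $\theta(t_k)=b_k$. We claim that
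the online schedule ends phase $k$ by time $t_k$. For the first $k$ where this
fails, $J$ is in phase $k$ during all of $[t_{k-1},t_k]$. If $\Gamma$ is the speed-up
function of that phase, the work done in this interval is at least
\[
\int_{t_{k-1}}^{t_k}\Gamma(h(\theta(u)))\,\theta'(u)\,du=\int_{b_{k-1}}^{b_k}\Gamma(h(\theta))\,d\theta .
\]
This is the whole work of the phase, so the claim holds. But then $J$ is
completed by time $t$, a contradiction. This proves (i).

When $J$ is deprived, $\rho(u)=h(\theta(u))\theta'(u)$. So (ii) follows by the same
change of variable.
\end{proof}

In our algorithms, the allocation of an alive job is bounded below by a positive
number that depends only on $n$ and $m$. By (i), on a fixed instance their
completion times are bounded, uniformly over the random choices.

We need one property of $\schO$. From now on, \emph{the sets are numbered so that
$\tau_1\geq\dots\geq\tau_m$}. Let $H_i(\theta)$ be the total allocation of $S_i$ at
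time $\theta$ in $\schO$, and let $P(S_i)=\int_0^{\tau_i}H_i(\theta)\,d\theta$. The last
inequality below is the classical squashed area bound (see, e.g.,~\cite{ECBD}).

\begin{fact}\label{fact:area}
For every non-increasing integrable function $\varphi\geq0$ on $[0,\infty)$,
\[
\sum_i i\int_0^{\tau_i}H_i(\theta)\,\varphi(\theta/\tau_i)\,d\theta
\leq\Bigl(\int_0^\infty\varphi\Bigr)\sum_i\tau_i .
\]
In particular, $\sum_i i\,P(S_i)\leq\sum_i\tau_i$.
\end{fact}

\begin{proof}
As $\tau_k\geq\tau_i$ for $k\leq i$, we have
$i\,\varphi(\theta/\tau_i)\leq\sum_{k=1}^m\varphi(\theta/\tau_k)$. Multiply by $H_i(\theta)$, sum over
$i$ using $\sum_iH_i(\theta)\leq1$, and integrate. For the special case, take
$\varphi=\one_{[0,1]}$.
\end{proof}

\section{The case of one set}
\label{sec:single}

\subsection{Analysis of \EQ\ with a varying share}

Consider a set $S$ of at most $n$ jobs which $\schO$ completes at time $\tau$.
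Suppose that it receives a positive \emph{share} of $\sigma(t)$ processors, and
that \EQ\ divides this share equally among its $N(t)$ alive jobs. Let $C$ be the
online completion time of $S$, and let $x(t)$ be the fraction of its alive jobs
that are deprived. Lemma~\ref{lem:shadow}(ii) with $f=1$, summed over the jobs,
gives
\begin{equation}\label{eq:useful}
\int_0^C\sigma(t)x(t)\,dt\leq P(S).
\end{equation}
So $x$ cannot be large for long. The next lemma shows that it cannot be small for
long either. The free function $\alpha$ plays the role of the fixed threshold used
in~\cite{RS}. Letting it depend on the set and on time is what removes the factor
$2+\sqrt3$ in Section~\ref{sec:EE}.

\begin{lemma}\label{lem:potential}
For every $A\geq1$ and every piecewise constant function $\alpha\leq A$,
\[
\int_0^C\alpha(t)\,dt\leq(A+L)\,\tau+\int_0^Ce^{\alpha(t)-1}x(t)\,dt .
\]
\end{lemma}

\begin{proof}
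Give each alive job the value $\tau-\theta(t)$, which is positive by
Lemma~\ref{lem:shadow}(i), and each completed job the value $0$. Sort these values
as $y_1(t)\geq y_2(t)\geq\cdots$, and let
\[
\Phi(t)=\sum_ra_ry_r(t),\qquad\text{where }a_1=A\text{ and }
a_r=\ln\frac r{r-1}\text{ for }r\geq2 .
\]
The $a_r$ are positive and decreasing. We have $\Phi(0)\leq(A+L)\tau$ and
$\Phi(C)=0$. The function $\Phi$ is piecewise linear, and its only jumps are downward
jumps at completions.

Suppose that $k$ of the $N$ alive jobs are deprived at time $t$. No value
increases, and $N-k$ of the $N$ largest values decrease at rate $1$. Hence
$-\Phi'(t)\geq a_{k+1}+\dots+a_N$, except at finitely many times. If $k=0$, this sum
is at least $A\geq\alpha(t)$. If $k\geq1$, it equals $\ln(N/k)=-\ln x(t)$, and we apply
$\ln y\leq y-1$ to $y=e^{\alpha(t)-1}x(t)$. In both cases
$-\Phi'(t)\geq\alpha(t)-e^{\alpha(t)-1}x(t)$. Integrating over $[0,C]$ gives the lemma.
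\end{proof}

For the makespan, this already gives a simple explicit bound.

\begin{proposition}\label{prop:EQ}
If $\ell>0$ and $n\leq(s\ell)^\ell$, then \EQ\ is $s$-speed $(\ell+1)$-competitive for
the makespan of at most $n$ jobs.
\end{proposition}

\begin{proof}
Take $\alpha=A=1+\ln(s\ell)$, so that $L\leq\ell(A-1)$. Here $\sigma=s$ and $P(S)\leq\tau$.
Lemma~\ref{lem:potential} and~\eqref{eq:useful} give
$AC\leq(A+L+\ell)\tau\leq A(\ell+1)\tau$.
\end{proof}

\subsection{A lower bound for deterministic algorithms}

As in~\cite{RS}, the adversary repeatedly ends the jobs that were served best and
declares their recent work sequential. In~\cite{RS} this happens once per round,
and the optimum performs the parallel work before the sequential work. We split
each round into steps of geometrically decreasing lengths. This lets the optimum
overlap the two kinds of work and finish within a single round.

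\begin{proposition}\label{prop:det}
Let $\ell\geq1$ be an integer with $(88s\ell)^\ell\leq n$. No deterministic
non-clairvoyant algorithm is $s$-speed $c$-competitive with $c<\ell$ for the makespan
of at most $n$ jobs.
\end{proposition}

\begin{proof}
Let $B$ be the least integer with $4^B\geq22s\ell$. Then $B\geq3$ and
$4^B<88s\ell$. We use $4^{B\ell}\leq n$ jobs. Time is divided into steps
$q=1,\dots,B\ell$, whose lengths $\delta_q$ repeat $\ell$ times the sequence
$2^{-1},2^{-2},\dots,2^{-B}$. Any $B$ consecutive steps thus last
$D=1-2^{-B}$. Let $t_q$ be the end of step $q$.

During step $q$, exactly $N_q=4^{B\ell-q+1}$ jobs are alive. If $q<B\ell$, the
quarter of them that received the least service $\int\rho$ during this step
survive, and the others complete at time $t_q$. The last four jobs complete at
time $t_{B\ell}=\ell D$. We call \emph{batch $q$} the jobs that complete at $t_q$.

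A survivor of step $q$ received at most $\frac43s\delta_q/N_q$ during that step, since
$\frac34N_q$ jobs received at least as much. The quantity $\delta_q/N_q$ at least doubles
from one step to the next. So a survivor of step $g$ received in total at most
$\frac83s\delta_g/N_g$ during $[0,t_g]$.

We now choose phases that produce these completion times. Consider a job of batch
$q$, and let $g=q-B+1$.
\begin{itemize}
\item If $g\leq0$, the job is one sequential phase of work $t_q<D$.
\item If $g\geq1$, its first phase has speed-up function $\Gamma(\rho)=\rho+\varepsilon$ and
work $\int_0^{t_g}(\rho(t)+\varepsilon)\,dt$. Its second phase is sequential, with work
$t_q-t_g=D-\delta_g$.
\end{itemize}
The small constant $\varepsilon>0$ ensures that the first phase ends exactly at $t_g$,
even if the algorithm stops serving the job earlier. On this instance the
algorithm observes the completions described above, so its makespan is $\ell D$.

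If $g\geq1$, batch $q$ consists of at most $N_q=4^{1-B}N_g$ survivors of step $g$. Its
total service during $[0,t_g]$ is therefore at most
$\frac{32}3s4^{-B}\delta_g\leq\frac{16}{33}\delta_g/\ell$. For $\varepsilon$ small enough, its first
phases have total work at most $\delta_g/(2\ell)$. A clairvoyant scheduler gives this
batch $1/\ell$ processors during $[\delta_g/2,\delta_g)$. This ends its first phases by time
$\delta_g$, and so ends the batch by time $D$. Distinct values of $\delta_g$ give disjoint
intervals, and each value is used by at most $\ell$ batches. One processor thus
suffices, and $\OPT\leq D$.
\end{proof}

\subsection{A lower bound for randomized algorithms}

We use a random instance, in the manner of Yao's principle~\cite{Yao}. The
parallel works are spread over many scales, and a sequential phase of random
length hides their end. An algorithm that quickly raises the service of a job
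then wastes many processors, and one that raises it slowly delays the largest
jobs.

\begin{proposition}\label{prop:randlb}
If a randomized non-clairvoyant algorithm is $s$-speed $c$-competitive for the
makespan of $n\geq2$ jobs, then $c\geq\frac{L}{\ln(1+sL)}-6$.
\end{proposition}

\begin{proof}
The bound is negative for $L<7$, so assume $L\geq7$. Let $K=\lceil L\rceil$,
$a=1/(nL)$ and $b=K^{-3}$, so that $a<b$. Job $j$ has a fully parallel phase of work
$X_j$ followed by a sequential phase of work $R_j$. All these variables are
independent. Each $R_j$ is uniform in $(0,1)$, and $X_j\in[a,b]$ satisfies
$\Pr[X_j>v]=a/v$ for $a\leq v<b$. Note that $\Ex X_j=a(1+\ln(b/a))\leq aL=1/n$. Call
this instance $I$. Let $I_j$ be the instance obtained from $I$ by replacing $X_j$
with $b$.

\emph{The optimum.} For $1\leq k\leq K$, let $B_k$ be the total parallel work in $I$
of the jobs with $1-R_j\in(\frac{k-1}K,\frac kK]$. Running the parallel phases in order
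of increasing $k$ gives
\[
\OPT(I)\leq1+\frac1K+\sum_k\Bigl(B_k-\frac1K\Bigr)^+ .
\]
We have $\Ex B_k\leq1/K$ and $\operatorname{Var}B_k\leq n\Ex[X_1^2]/K\leq b/K=K^{-4}$. So each term
of the sum has expectation at most $K^{-2}$. Replacing $X_j$ with $b$ delays this
schedule by at most $b\leq1/K$. Hence the expected makespan of the algorithm, on $I$
and on each $I_j$, is at most $c'=c\,(1+3/L)$.

\emph{The service of one job.} In the run on $I_j$, let $T_j$ be the end of the
parallel phase of job $j$. Then $\Ex T_j\leq c'$. For $0\leq t\leq T_j$, let $V(t)$ be the
service received by job $j$ up to time $t$ in this run. Extend $V$ by $0$ before
time $0$ and by $b$ after $T_j$. Both $T_j$ and $V$ are determined by the other jobs
and by the random choices of the algorithm. We condition on these, and use the
same random choices on $I$.

The runs on $I$ and $I_j$ coincide as long as job $j$ is alive in $I$. At a time
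$t<T_j$, job $j$ is thus alive in $I$ if and only if $X_j>V(t-R_j)$. This event has
probability at least $\int_{t-1}^t\frac{a}{a+V(u)}\,du$. The expected service of job $j$
in $I$ is therefore at least
\[
\int_0^{T_j}\!\!\int_{t-1}^t\frac{a\,du}{a+V(u)}\,dV(t)
=a\int_{-1}^{T_j}\frac{V(u+1)-V(u)}{a+V(u)}\,du
=a\int_{-1}^{T_j}\bigl(e^{G(u)}-1\bigr)\,du,
\]
where $G(u)=\ln\frac{a+V(u+1)}{a+V(u)}$. The integral of $G$ over $[-1,T_j]$ telescopes
to $\ln(1+b/a)$. Let $\gamma=\ln(1+sL)$. By convexity,
$e^G-1\geq e^\gamma G-(\gamma e^\gamma-sL)$, and $\gamma e^\gamma-sL\geq0$. Removing the conditioning, the
expected service of job $j$ in $I$ is at least
\[
a\bigl(e^\gamma\ln(1+b/a)-(c'+1)(\gamma e^\gamma-sL)\bigr).
\]

\emph{Summing over the jobs.} The expected total service in $I$ is at most $sc'$,
and $na=1/L$. Thus $sLc'\geq e^\gamma\ln(1+b/a)-(c'+1)(\gamma e^\gamma-sL)$, which implies
\[
(c'+1)\gamma\geq\ln(1+b/a)\geq L-3\ln K\geq L-3\gamma .
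\]
So $c'\geq L/\gamma-4$. Since $\gamma>2$, we get $c\geq L/\gamma-3/\gamma-4\geq L/\gamma-6$.
\end{proof}

\section{The case of many sets}
\label{sec:EE}

\subsection{\EE\ Algorithm}

Let $M(t)$ be the number of alive sets at time $t$, so that the setflowtime is
$\int_0^\infty M(t)\,dt$. On $s$ processors, the algorithm \EE\ of~\cite{RS} gives each
alive set the share $\sigma(t)=s/M(t)$ and divides it by \EQ.

\subsection{\EE\ has the optimal leading constant}

\begin{proposition}\label{prop:EE}
If $\ell>0$ and $(s\ell/e)^\ell\geq en$, then \EE\ is $s$-speed $(\ell+1)$-competitive for
the setflowtime of sets of at most $n$ jobs.
\end{proposition}

\begin{proof}
The hypothesis reads $1+L+\ell\leq\ell\ln(s\ell)$. In particular $\ln(s\ell)>1$. For a set
$S_i$ alive at time $t$, let $r_i(t)$ be the number of alive sets of index at most $i$.
Thus $r_i(t)\leq i$, and the ranks $r_i(t)$ of the alive sets are $1,\dots,M(t)$. Let
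$x_i(t)$ be the fraction of the alive jobs of $S_i$ that are deprived. We apply
Lemma~\ref{lem:potential} to $S_i$ with
\[
A=1+\ln(s\ell)\qquad\text{and}\qquad\alpha_i(t)=A+\ln\frac{r_i(t)}{M(t)} .
\]
Since $e^{\alpha_i(t)-1}=\ell\,r_i(t)\,\sigma(t)\leq\ell\,i\,\sigma(t)$, this lemma and~\eqref{eq:useful}
give
\[
\int_0^{c_i}\alpha_i(t)\,dt
\leq(A+L)\tau_i+\ell\,i\int_0^{c_i}\sigma(t)x_i(t)\,dt
\leq(A+L)\tau_i+\ell\,i\,P(S_i).
\]
At a time when $M\geq1$ sets are alive, the inequality $M!\geq(M/e)^M$ yields
\[
\sum_{i\text{ alive}}\alpha_i=MA+\ln\frac{M!}{M^M}\geq M\ln(s\ell).
\]
Summing over the sets and using Fact~\ref{fact:area}, we obtain
\[
\ln(s\ell)\sum_ic_i\leq(A+L+\ell)\sum_i\tau_i\leq(\ell+1)\ln(s\ell)\sum_i\tau_i .\qedhere
\]
\end{proof}

\section{Random weights improve the second-order term}
\label{sec:skew}

In this section $s=1$ and $n$ is larger than a suitable absolute constant. The
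constants in $O(\cdot)$ are absolute. We set
\[
\lambda=\ln L,\qquad\Lambda=L/\lambda,\qquad\Delta=L/\lambda^2 .
\]
Our goal is the ratio $\Lambda+O(\Delta)$. Note that $\lambda\sqrt L=O(\Delta)$.

\subsection{\ES\ Algorithm}

At time $0$, each job $j$ independently draws a weight $w_j=e^{U_j}$, with $U_j$
uniform in $[0,\Lambda]$. The rule \SK\ divides the share of a set among its alive
jobs in proportion to their weights. The algorithm \ES\ gives each alive set the
share $1/M(t)$ and divides it by \SK. The sets are thus still treated equally.

The adversary of Proposition~\ref{prop:det} fits the work of each job to the
service it receives. Random weights prevent this. A scale with uniformly
distributed logarithm is a classical device in randomized doubling strategies
(see, e.g.,~\cite{JSSW} in non-clairvoyant scheduling). We use it through the
following property. Since $w_j$ has density $1/(\Lambda w)$ on $[1,e^\Lambda]$,
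\begin{equation}\label{eq:trunc}
\Ex\bigl[w_j\one[w_j\leq v]\bigr]\leq v/\Lambda\qquad\text{for all }v\geq0 .
\end{equation}

\subsection{Analysis of \SK\ on one set}

Consider one set of at most $n$ jobs. We choose the unit of time so that $\schO$
completes it at time $1$. The unit of processors is arbitrary in this subsection:
we use no upper bound on the allocations $h_j$ of $\schO$, nor on the share. Define
\[
P_j=\int_0^1h_j(\theta)\,d\theta,\qquad
\tilde P_j=\lambda\int_0^1h_j(\theta)e^{-\lambda\theta/2}\,d\theta,\qquad
Q=\sum_j(P_j+\tilde P_j).
\]
We assume that the share $\sigma(t)$ is a positive non-decreasing step function which
does not depend on the weights and is eventually at least $1/\lambda$. Let $C$ be the
completion time of the set under \SK, and let $Z(t)$ be the total weight of its alive
jobs. An alive job $j$ receives $\rho_j(t)=\sigma(t)w_j/Z(t)$. The function $Z$ is
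non-increasing, $Z(0)\leq ne^\Lambda$, and $Z(t)\geq1$ for $t<C$.

We begin with a rough bound that holds for every value of the weights.

\begin{lemma}\label{lem:rough}
If $t<C$ and $\sigma(t)\geq1/\lambda$, then $C\leq t+\frac4\lambda\ln Z(t)+O(\Delta)(1+Q)$.
\end{lemma}

\begin{proof}
Cut the time after $t$ into windows $[u,u+2]$, and consider those at the end of
which the set is alive. At most $\frac2\lambda\ln Z(t)$ of them satisfy
$Z(u+2)\leq Z(u)/\sqrt L$. Take any other such window. By
Lemma~\ref{lem:shadow}(i), each job $j$ alive at its end is deprived for more than
one unit of time in it, with $\rho_j\geq w_j/(\lambda Z(u))$. Deprived jobs thus receive a
service of at least $Z(u+2)/(\lambda Z(u))>1/(\lambda\sqrt L)$ in this window. By
Lemma~\ref{lem:shadow}(ii), this occurs in at most $\lambda\sqrt L\,Q$ windows. Adding the
window in which the set completes, we get
$C\leq t+\frac4\lambda\ln Z(t)+2\lambda\sqrt L\,Q+2$.
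\end{proof}

The next lemma is where randomness helps. It bounds the time needed to bring $Z$
from $z$ down to $ze^{-\Lambda}$ in terms of the jobs of the matching scale only. For
$z>0$, let
\[
\mathcal J(z)=\{j:e^{-\Lambda}<zP_j\leq e^{3\Lambda}\}\qquad\text{and}\qquad
q(z)=\sum_{j\in\mathcal J(z)}\tilde P_j .
\]

\begin{lemma}\label{lem:epoch}
Assume $Q\leq\lambda$. Fix a time $t$, a number $z\geq e^{3\Lambda}$, and a number
$\bar\sigma\in[1/\lambda,1]$ with $\bar\sigma\leq\sigma(t)$. Let
$\mu=\lambda-4-\ln(1+\lambda q(z)/\bar\sigma)$. Then $\lambda/2\leq\mu\leq\lambda$, and
\[
\Pr\bigl[Z(t)\leq z\text{ and }Z(t+3+\Lambda/\mu)>ze^{-\Lambda}\bigr]\leq\lambda^{-2}.
\]
\end{lemma}

\begin{proof}
The bounds on $\mu$ follow from $0\leq\lambda q(z)/\bar\sigma\leq\lambda^3$. Shift the online clock
so that $t=0$. We compare $Z$ with $\zeta(u)=ze^{-\mu(u-2)}$ at the times $u_k=2+k/\lambda$, for
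$0\leq k\leq K=\lceil\lambda\Lambda/\mu\rceil$. Write $\zeta_k=\zeta(u_k)$. Then
\[
K\leq2\Lambda+1,\qquad u_K\leq3+\Lambda/\mu,\qquad ze^{-\Lambda-1}\leq\zeta_K\leq ze^{-\Lambda}.
\]
For $1\leq k\leq K$, let
\[
Y_k=\sum_{j\in\mathcal J(z)}w_j\,\one\bigl[w_j\leq e^{\mu+2}\zeta_k\tilde P_j/\bar\sigma\bigr].
\]
The thresholds are not random, so $Y_k$ is a sum of independent variables with
values in $[0,e^\Lambda]$. By~\eqref{eq:trunc}, and since $e^\lambda=\lambda\Lambda$,
\[
\Ex Y_k\leq\frac{e^{\mu+2}q(z)}{\bar\sigma\Lambda}\,\zeta_k
=e^{-2}\,\frac{\lambda q(z)/\bar\sigma}{1+\lambda q(z)/\bar\sigma}\,\zeta_k\leq\frac{\zeta_k}3 .
\]
Hence $\operatorname{Var}Y_k\leq e^\Lambda\zeta_k/3$. Chebyshev's inequality gives
$\Pr[Y_k>2\zeta_k/3]\leq3e^\Lambda/\zeta_k\leq9e^{-\Lambda}$. So $Y_k\leq2\zeta_k/3$ holds for all $k$,
except with probability at most $9(2\Lambda+1)e^{-\Lambda}\leq\lambda^{-2}$.

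Fix weights for which these inequalities hold and $Z(0)\leq z$. It suffices to show
by induction that $Z(u_k)\leq\zeta_k$ for all $k\leq K$. This is clear for $k=0$. Let
$k\geq1$ and assume it for all smaller indices. We have $Z\leq z\leq\zeta$ on $[0,2]$, and $\zeta$
drops by a factor at most $e$ between consecutive times $u_{k'}$. As $Z$ is
non-increasing, it follows that
\begin{equation}\label{eq:envelope}
Z(u)\leq e\,\zeta(u)\qquad\text{for }0\leq u\leq u_k .
\end{equation}

Let $j$ be a job alive at $u_k$, and consider its shadow $\theta$ \emph{started at
$d=u_k-1-1/\lambda\geq0$}. By Lemma~\ref{lem:shadow}(i), $j$ is deprived for more than
$1/\lambda$ units of time in $[d,u_k]$. On this interval $d+\theta(u)\leq u$, so
\eqref{eq:envelope} gives
$\rho_j(u)\,\zeta(d+\theta(u))\geq\rho_j(u)\,\zeta(u)\geq\bar\sigma w_j/e$. By
Lemma~\ref{lem:shadow}(ii) with $f(\theta)=\zeta(d+\theta)$,
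\[
\frac{\bar\sigma w_j}{e\lambda}\leq\int_0^1h_j(\theta)\,\zeta(d+\theta)\,d\theta
=\zeta_k\,e^{\mu(1+1/\lambda)}\int_0^1h_j(\theta)e^{-\mu\theta}\,d\theta
\leq\frac{e^{\mu+1}\zeta_k\tilde P_j}{\lambda}.
\]
So every job of $\mathcal J(z)$ alive at $u_k$ is counted in $Y_k$.

It remains to consider the jobs outside $\mathcal J(z)$. A job $j$ alive at $u_k$
also satisfies $\rho_j\geq1/(\lambda z)$ on $[d,u_k]$. Taking $f=1$ above, we get
$zP_j\geq\lambda^{-2}>e^{-\Lambda}$. So if $j\notin\mathcal J(z)$, then $zP_j>e^{3\Lambda}$. Since
$\sum_jP_j\leq\lambda$, there are at most $\lambda ze^{-3\Lambda}$ such jobs. Their total weight is at most
$\lambda ze^{-2\Lambda}\leq\lambda e^{1-\Lambda}\zeta_k\leq\zeta_k/3$. Thus $Z(u_k)\leq Y_k+\zeta_k/3\leq\zeta_k$.
\end{proof}

We now apply Lemma~\ref{lem:epoch} about $\lambda$ times in a row. Write
$\ln^+y=\max(0,\ln y)$. We account for the time lost to a small share through the
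non-increasing function
\[
\psi(\sigma)=\one[\sigma<1/\lambda]+\frac2\lambda\ln^+\frac1\sigma .
\]

\begin{lemma}\label{lem:oneset}
$\displaystyle\Ex\Bigl[C-\int_0^C\psi(\sigma(t))\,dt\Bigr]\leq\Lambda+O(\Delta)(1+Q)$.
\end{lemma}

\begin{proof}
Let $X$ be the variable in brackets, and let $t_*$ be the first time at which
$\sigma\geq1/\lambda$. If $C\leq t_*$, then $X\leq0$. Otherwise,
\begin{equation}\label{eq:X}
X=C-t_*-\frac2\lambda\int_0^C\ln^+\frac1{\sigma(t)}\,dt .
\end{equation}
Since $\ln Z(0)\leq2L$, Lemma~\ref{lem:rough} at time $t_*$ shows that in all cases
\begin{equation}\label{eq:always}
X\leq8\lambda\Delta+O(\Delta)(1+Q).
\end{equation}
This proves the lemma when $Q>\lambda$. We now assume $Q\leq\lambda$.

Let $E=\lfloor\lambda\rfloor-1$, and let $z_k=e^{(\lambda+1-k)\Lambda}$ for $0\leq k\leq E$. Then
$z_0=ne^\Lambda$, $z_k\geq e^{3\Lambda}$ for $k<E$, and $z_E<e^{3\Lambda}$. Let $t_0=t_*+\Delta$, and for
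$0\leq k<E$ define
\[
\sigma_k=\min(1,\sigma(t_k)),\qquad
\mu_k=\lambda-4-\ln\Bigl(1+\frac{\lambda q(z_k)}{\sigma_k}\Bigr),\qquad
t_{k+1}=t_k+3+\frac\Lambda{\mu_k}.
\]
None of these numbers is random, and $Z(t_0)\leq z_0$. By Lemma~\ref{lem:epoch} and a
union bound, $Z(t_E)\leq z_E$ with probability at least $1-1/\lambda$.
By~\eqref{eq:always}, the opposite event contributes at most $O(\Delta)(1+Q)$ to $\Ex X$.

Assume then that $Z(t_E)\leq z_E$ and $C>t_*$. Lemma~\ref{lem:rough}, applied at $t_E$ if
the set is still alive at that time, gives
\begin{equation}\label{eq:C}
C\leq t_*+\sum_{k<E:\ t_k<C}(t_{k+1}-t_k)+O(\Delta)(1+Q).
\end{equation}
We have $1/(1-y)\leq1+2y$ for $0\leq y\leq\frac12$, and
$\ln(1+y/\sigma_k)\leq y+\ln(1/\sigma_k)$ for $y\geq0$. Therefore
\[
\Delta\leq t_{k+1}-t_k\leq3+\Delta+\frac{2\Delta}\lambda\Bigl(4+\lambda q(z_k)+\ln\frac1{\sigma_k}\Bigr).
\]
A job belongs to at most four of the sets $\mathcal J(z_k)$, so $\sum_kq(z_k)\leq4Q$.
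The intervals $[t_k-\Delta,t_k)$ with $t_k<C$ are disjoint and contained in $[0,C)$. As
$\sigma$ is non-decreasing, $\Delta\ln(1/\sigma_k)$ is at most the integral of
$\ln^+(1/\sigma(t))$ over $[t_k-\Delta,t_k)$. Since $E\leq\lambda$, the sum in~\eqref{eq:C} is at most
\[
3\lambda+\Lambda+8\Delta+8\Delta Q+\frac2\lambda\int_0^C\ln^+\frac1{\sigma(t)}\,dt .
\]
With~\eqref{eq:X}, this yields $X\leq\Lambda+O(\Delta)(1+Q)$.
\end{proof}

\subsection{Competitiveness of \ES}

\begin{proposition}\label{prop:ES}
\ES\ is $\bigl(\frac{\ln n}{\ln\ln n}+O(\frac{\ln n}{(\ln\ln n)^2})\bigr)$-competitive against an
oblivious adversary for the setflowtime of sets of at most $n$ jobs.
\end{proposition}

\begin{proof}
Fix $i$ and condition on the weights of the jobs outside $S_i$. Let $M_i(t)$ be the
number of alive sets in the run where $S_i$ is counted as alive forever. This
function is non-increasing, eventually equals $1$, and does not depend on the
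weights in $S_i$. The other sets are affected by $S_i$ only through whether it is
alive, so $M_i(t)=M(t)$ for $t<c_i$.

Measure time in units of $\tau_i$ and processors in units of $1/i$. The share of $S_i$
becomes $i/M_i$, and Lemma~\ref{lem:oneset} applies. Going back to the original
units and removing the conditioning, we get
\[
\Ex\Bigl[c_i-\int_0^{c_i}\psi\Bigl(\frac i{M(t)}\Bigr)dt\Bigr]
\leq\Lambda\tau_i+O(\Delta)(\tau_i+\tau_iQ_i),
\]
where
\[
\tau_iQ_i=i\int_0^{\tau_i}H_i(\theta)\bigl(1+\lambda e^{-\lambda\theta/(2\tau_i)}\bigr)\,d\theta .
\]
Fact~\ref{fact:area} with $\varphi(y)=\one_{[0,1]}(y)+\lambda e^{-\lambda y/2}$ gives
$\sum_i\tau_iQ_i\leq3\sum_i\tau_i$. Moreover, $\psi$ is non-increasing, so at a time when
$M\geq1$ sets are alive,
\[
\sum_{i\text{ alive}}\psi\Bigl(\frac iM\Bigr)\leq\sum_{r=1}^M\psi\Bigl(\frac rM\Bigr)
\leq\frac M\lambda+\frac2\lambda\ln\frac{M^M}{M!}\leq\frac{3M}\lambda .
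\]
Summing over the sets, we obtain
\[
\Bigl(1-\frac3\lambda\Bigr)\,\Ex\sum_ic_i\leq\bigl(\Lambda+O(\Delta)\bigr)\sum_i\tau_i .
\]
Since $\Lambda/\lambda=\Delta$, the competitive ratio is at most $\Lambda+O(\Delta)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Edmonds}
J.~Edmonds. Scheduling in the dark.
\emph{Theoretical Computer Science} 235(1), 2000.

\bibitem{ECBD}
J.~Edmonds, D.~D. Chinn, T.~Brecht, and X.~Deng. Non-clairvoyant multiprocessor
scheduling of jobs with changing execution characteristics.
\emph{Journal of Scheduling} 6(3), 2003.

\bibitem{EP}
J.~Edmonds and K.~Pruhs. Scalably scheduling processes with arbitrary speedup
curves. \emph{ACM Transactions on Algorithms} 8(3), 2012.

\bibitem{JLZ}
S.~J\"ager, A.~Lindermayr, and B.~Zondervan. Single-machine guarantees on unrelated
machines and beyond: proportional fairness for nonclairvoyant polytope scheduling.
arXiv:2610.32545, 2026.

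\bibitem{JSSW}
S.~J\"ager, G.~Sagnol, D.~Schmidt genannt Waldschmidt, and P.~Warode. Competitive
kill-and-restart and preemptive strategies for non-clairvoyant scheduling.
arXiv:2211.02044, 2022.

\bibitem{LLM}
A.~Lindermayr, Z.~Liu, and N.~Megow. Polytope scheduling with groups: unified models
and optimal guarantees. arXiv:2501.17682, 2025.

\bibitem{MPT}
R.~Motwani, S.~Phillips, and E.~Torng. Nonclairvoyant scheduling.
\emph{Theoretical Computer Science} 130(1), 1994.

\bibitem{RS}
J.~Robert and N.~Schabanel. Non-clairvoyant batch sets scheduling: fairness is fair
enough. arXiv:cs/0612088, 2006.

\bibitem{RSbroadcast}
J.~Robert and N.~Schabanel. Pull-based data broadcast with dependencies: be fair to
users, not to items. In \emph{Proc.\ SODA}, 2007. arXiv:cs/0608013.

\bibitem{RSprec}
J.~Robert and N.~Schabanel. Non-clairvoyant scheduling with precedence constraints.
In \emph{Proc.\ SODA}, pages 491--500, 2008.

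\bibitem{SHHF}
H.~Sun, Y.~He, W.-J. Hsu, and R.~Fan. Energy-efficient multiprocessor scheduling for
flow time and makespan. arXiv:1010.4110, 2010.

\bibitem{SHC}
H.~Sun, W.-J. Hsu, and Y.~Cao. Competitive online adaptive scheduling for sets of
parallel jobs with fairness and efficiency.
\emph{Journal of Parallel and Distributed Computing}, 2014.

\bibitem{Yao}
A.~C.-C. Yao. Probabilistic computations: toward a unified measure of complexity.
In \emph{Proc.\ FOCS}, 1977.

\end{thebibliography}

\end{document}
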